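\documentclass[reqno]{amsart}

\usepackage{amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]

\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ii}{\mathrm{i}}

\title[The number of neurons in Kolmogorov networks]{The least number of neurons in two hidden layer Kolmogorov networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kolmogorov's superposition theorem represents every continuous $d$-variable function by a two hidden layer network with about $2d^2$ neurons. We prove that the least possible number of neurons is $(1+o(1))\,d^2/\ln d$ when the weights are the coordinate vectors and the activation functions of the first layer are continuous and of bounded variation, for example monotone. The order $d^2/\ln d$ cannot be improved by allowing arbitrary weights and adapting the whole network to the represented function. Namely, we exhibit one infinitely differentiable function that requires $k \ln m \ge \lfloor d^2/4 \rfloor$, where $k$ and $m$ are the sizes of the two hidden layers. The same inequality is necessary for approximating this function arbitrarily well with a first layer that does not depend on the accuracy.
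\end{abstract}

\maketitle

\section{Introduction} \label{sec:introduction}

Feedforward neural networks build functions of many variables out of linear combinations and functions of one variable. Much of their mathematical theory asks which functions can be obtained in this way and how many neurons it takes. This paper concerns the second question for two hidden layer feedforward networks (TLFNs). Such a network, with $k$ neurons in the first layer and $m$ neurons in the second, computes the function
\begin{equation} \label{eq:net}
  F(\bx) = \sum_{p=1}^{m} g_p(\Phi_p(\bx)), \qquad \Phi_p(\bx) = \sum_{j=1}^{k} c_{pj} \phi_j(\bw^j \cdot \bx),
\end{equation}
of $\bx = (x_1, \ldots, x_d)$. The vectors $\bw^j \in \R^d$ are the weights, the $c_{pj}$ are real coefficients, and $\phi_j$, $g_p$ are univariate activation functions. In the usual model $\phi_j(t) = \sigma(t - \theta_j)$ and $g_p(t) = e_p \sigma(t - \zeta_p)$ for a single function $\sigma$.

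With one hidden layer, every continuous function on a cube can be approximated provided that the number of neurons may grow (Cybenko~\cite{C89}, Leshno, Lin, Pinkus and Schocken~\cite{LLPS93}). For $d \ge 2$ no fixed number is enough (see Lin and Pinkus~\cite{LP93}). The second layer changes this. Kolmogorov~\cite{K57} found continuous increasing functions $\phi_{pq}$ such that every $f \in C([0,1]^d)$ can be written as
\begin{equation} \label{eq:Kolmogorov}
  f(\bx) = \sum_{p=1}^{2d+1} g_p \left( \sum_{q=1}^{d} \phi_{pq}(x_q) \right)
\end{equation}
with continuous $g_p$. Hecht-Nielsen~\cite{H87} interpreted this formula as a neural network. In the notation of (\ref{eq:net}) it has $k = d(2d+1)$ and $m = 2d+1$. Lorentz~\cite{L62} and Sprecher~\cite{S65} showed that the $\phi_{pq}$ can be generated from fewer functions by scaling and translation, and Fridman~\cite{F67} made them Lipschitz. These refinements leave the number of neurons unchanged.

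Maiorov and Pinkus~\cite{MP99} approximated all the univariate functions in (\ref{eq:Kolmogorov}) by means of one special sigmoidal function, and so obtained a universal TLFN of fixed size. Ismailov~\cite{I14} reduced its size. Guliyev and Ismailov~\cite{GI18} then made the activation function computable and fixed the weights as the coordinate vectors. The sizes given in these papers are $9d+3$, $3d+2$ and $3d+2$. They follow a convention in which each neuron of the second layer has a first layer of its own, and only one of these first layers is counted. As Cheng, Wang and Wang~\cite{CWW26} point out, the number of distinct neurons is of order $d^2$. The deeper networks with continuous elementary activation functions of Yarotsky~\cite{Y21}, Zhang, Shen and Yang~\cite{ZSY22}, and Maiti, Michelle and Yang~\cite{MMY24} also use $O(d^2)$ neurons (see \cite[Table 1]{CWW26}). By contrast, it is proved in \cite{CWW26} that $d+1$ neurons suffice for uniform approximation if the activation function may have jumps.

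Less is known about lower bounds. Sternfeld~\cite{S85} proved that for $d \ge 2$ the number $2d+1$ of outer terms in (\ref{eq:Kolmogorov}) is minimal. Vitushkin and Henkin~\cite{VH67} proved that fixed continuously differentiable inner functions never suffice (see also Kaufman~\cite{K74}). For monotone or Lipschitz inner functions, we know of no lower bound on the number of neurons that grows faster than $d$.

Thus the following questions arise.
\begin{enumerate}
  \item How many distinct neurons does a formula like (\ref{eq:Kolmogorov}) need? Can a linear count such as $3d+2$ hold literally?
  \item How far can the first layer be reduced by enlarging the second?
  \item Does it help to use other weights, to adapt the first layer to $f$, or to assume that $f$ is smooth?
\end{enumerate}
We answer these questions for first layers that are continuous and of bounded variation. This class contains all the versions of (\ref{eq:Kolmogorov}) mentioned above, and every first layer made with a locally Lipschitz activation function. With coordinate weights the least number of neurons is asymptotic to $d^2/\ln d$, and the freedoms listed in (3) save at most a constant factor. The lower bound extends to approximation when the first layer stays fixed as the error tends to zero. It does not cover first layers that change with the error (see Remark~\ref{rem:scope}).

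\section{The main result} \label{sec:result}

Throughout, $d \ge 2$ and $I = [0,1]$. The \emph{first layer} of (\ref{eq:net}) is the list of pairs $(\bw^j, \phi_j)$. We call it, and the network, \emph{admissible} if each $\phi_j \colon \R \to \R$ is continuous and has bounded variation on bounded intervals. The network has \emph{coordinate weights} if each $\bw^j$ is a unit coordinate vector. A \emph{Kolmogorov network} consists of a first layer and coefficients $c_{pj}$ such that every $f \in C(I^d)$ has the form (\ref{eq:net}) with suitable continuous $g_1, \ldots, g_m$.

Fix a sequence $\bu^1, \bu^2, \ldots$ that is dense in the unit sphere of $\R^d$, and put
\begin{equation} \label{eq:fstar}
  f_*(\bx) := \sum_{l=1}^{\infty} a_l \cos(\xi^l \cdot \bx), \qquad \xi^l := l! \, \bu^l, \quad a_l := \exp\bigl(-(l!)^{1/4}\bigr).
\end{equation}
This function is infinitely differentiable.

\begin{theorem} \label{thm:main}
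The following assertions hold.

\textup{(a)} Every admissible Kolmogorov network with coordinate weights satisfies
\begin{equation*}
  m > s \exp\left( \frac{d(d-s)}{k} \right), \qquad s = 1, \ldots, d-1.
\end{equation*}

\textup{(b)} For every integer $r \ge 2$ there is a Kolmogorov network with coordinate weights, continuous nondecreasing functions $\phi_j$, and
\begin{equation*}
  k = rd, \qquad m = \left\lceil 9d \, (1 - 1/r)^{-d} \ln r \right\rceil.
\end{equation*}

\textup{(c)} Let an admissible first layer with $k$ neurons and arbitrary weights be given, and let
\begin{equation} \label{eq:small}
  k \ln m < \lfloor d^2/4 \rfloor.
\end{equation}
Then there is $\varepsilon_0 > 0$ such that $\sup_{I^d} |f_* - F| \ge \varepsilon_0$ for every function \textup{(\ref{eq:net})} with this first layer, arbitrary coefficients $c_{pj}$ and arbitrary locally bounded Borel functions $g_p$.

Consequently, as $d \to \infty$, the least value of $k+m$ over admissible Kolmogorov networks with coordinate weights is
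\begin{equation*}
  (1 + o(1)) \frac{d^2}{\ln d}.
\end{equation*}
The least value of $k+m$ over all admissible networks with continuous $g_p$ that represent the single function $f_*$ lies between $(1/8 - o(1))\, d^2/\ln d$ and $(1 + o(1))\, d^2/\ln d$.
\end{theorem}

\begin{proof}
We prove (a) in Steps 1 and 2, (b) in Steps 3 and 4, and (c) in Steps 5--8. The asymptotic statements are derived in Step 9.

\medskip
1. Suppose that an admissible Kolmogorov network with coordinate weights has $m \le s \exp(d(d-s)/k)$ for some $s \in \{1, \ldots, d-1\}$. We first find a point at which every $\Phi_p$ that involves all the variables has a nonzero gradient.

Let $r_q$ be the number of first layer neurons that depend on $x_q$, and number the variables so that $r_1 \le \ldots \le r_d$. These $r_q$ neurons form a continuous rectifiable curve $\gamma_q \colon I \to \R^{r_q}$. The network separates points, so $r_q \ge 1$ and $\gamma_q$ is injective. Parametrizing each $\gamma_q$ by arc length is therefore a homeomorphic change of variables. After it the cube becomes a box, and
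\begin{equation*}
  \Phi_p(\bx) = \sum_{q=1}^{d} \psi_{pq}(x_q),
\end{equation*}
where $\psi_{pq}$ is a linear functional of the Lipschitz curve $\gamma_q$. Call an index $p$ \emph{full} if none of $\psi_{p1}, \ldots, \psi_{pd}$ is constant.

Consider the values of $\gamma_q'$ at its interior Lebesgue points. Choose a set $Z_q$ of at most $r_q$ such points whose values span all the other values. If $p$ is full, then $\psi_{pq}'$ is nonzero at some Lebesgue point of $\gamma_q'$, and hence at some point of $Z_q$. So, given any set of full indices, there is $z_q \in Z_q$ with $\psi_{pq}'(z_q) \ne 0$ for at least a fraction $1/r_q$ of them.

Choose $z_1, \ldots, z_{d-s}$ successively in this way, each time discarding the indices $p$ with $\psi_{pq}'(z_q) \ne 0$. Since $r_1 + \ldots + r_{d-s} \le (d-s)k/d$, the Cauchy--Schwarz inequality gives $\sum_{q \le d-s} 1/r_q \ge d(d-s)/k$. The number of full indices that remain is thus at most
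\begin{equation*}
  m \prod_{q=1}^{d-s} \left( 1 - \frac{1}{r_q} \right) \le m \exp\left( -\frac{d(d-s)}{k} \right) \le s.
\end{equation*}
The last $s$ coordinates allow us to discard these one at a time. We obtain a point $\bz = (z_1, \ldots, z_d)$ such that
\begin{equation*}
  \bb^p := \bigl( \psi_{p1}'(z_1), \ldots, \psi_{pd}'(z_d) \bigr) \ne 0 \qquad \text{for every full } p.
\end{equation*}

\medskip
2. For each full $p$ take a nonzero vector $\bv^p \perp \bb^p$. Take a nonzero smooth function $\rho_0$ supported in $(-1,1)^d$ and set
\begin{equation*}
  \rho := \partial_1 \cdots \partial_d \Bigl( \prod_{p \text{ full}} \partial_{\bv^p} \Bigr) \rho_0.
\end{equation*}
The Fourier transform shows that $\rho \ne 0$. For small $\varepsilon > 0$ put
\begin{equation*}
  \Psi_{p,\varepsilon}(\by) := \frac{\Phi_p(\bz + \varepsilon \by) - \Phi_p(\bz)}{\varepsilon}, \qquad \by \in [-1,1]^d.
\end{equation*}
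By the open mapping theorem there is $M$ such that every continuous $f$ has a representation (\ref{eq:net}) with $\|g_p\| \le M \|f\|$ in the uniform norm. Applying this to $f(\bx) = \rho((\bx - \bz)/\varepsilon)$, we get
\begin{equation} \label{eq:open}
  \int \rho^2 \, d\by \le M \|\rho\| \sum_{p=1}^{m} \sup_{g} \left| \int g(\Psi_{p,\varepsilon}) \rho \, d\by \right|,
\end{equation}
where $g$ ranges over the continuous functions on $\R$ with $|g| \le 1$.

If $p$ is not full, then $\Psi_{p,\varepsilon}$ is independent of some $y_q$. The corresponding integral vanishes, because $\rho$ is a $y_q$-derivative of a test function.

Let $p$ be full. Since $z_1, \ldots, z_d$ are Lebesgue points, $\nabla \Psi_{p,\varepsilon} \to \bb^p$ in $L^1([-1,1]^d)$ and $\Psi_{p,\varepsilon}(\by) \to \bb^p \cdot \by$ uniformly as $\varepsilon \to 0$. Choose $q$ with $b^p_q \ne 0$, and let $G$ be a primitive of $g$, so that $G$ is $1$-Lipschitz. Then, uniformly in $g$,
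\begin{align*}
  b^p_q \int g(\Psi_{p,\varepsilon}) \rho \, d\by
  &= \int \partial_q \bigl[ G(\Psi_{p,\varepsilon}) \bigr] \rho \, d\by + o(1) \\
  &= -\int G(\Psi_{p,\varepsilon}) \, \partial_q \rho \, d\by + o(1)
  = -\int G(\bb^p \cdot \by) \, \partial_q \rho \, d\by + o(1).
\end{align*}
The last integral is zero, since $\partial_q \rho$ is a derivative of a test function in the direction $\bv^p$. Hence the right-hand side of (\ref{eq:open}) tends to zero. This contradiction proves (a).

\medskip
3. We turn to (b). Let $r$ and $m$ be as stated there. We need letters $a(p,q) \in \{1, \ldots, r\}$, $p \le m$, $q \le d$, such that
\begin{equation} \label{eq:words}
  \# \{ p : a(p,q) \ne b_q \text{ for all } q \} \ge d+1 \qquad \text{for every } \bb \in \{1, \ldots, r\}^d.
\end{equation}
Choose them independently and uniformly at random. For a fixed $\bb$, the left-hand side is a binomial random variable with mean $\mu = m(1 - 1/r)^d \ge 9d \ln r$. By the Chernoff bound it is at most $\mu/2$ with probability at most $e^{-\mu/8} < r^{-d}$. Since $\mu/2 > d$, some choice satisfies (\ref{eq:words}).

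Fix such a choice, and fix $md$ positive numbers $\lambda_{pq}$ that are algebraically independent over $\mathbb{Q}$. Let $X$ be the complete metric space of all $r$-tuples $(\phi_1, \ldots, \phi_r)$ of continuous nondecreasing functions from $I$ to $I$, with the uniform metric. Each tuple gives $rd$ neurons $\phi_a(x_q)$ and the functions
\begin{equation*}
  \Phi_p(\bx) := \sum_{q=1}^{d} \lambda_{pq} \phi_{a(p,q)}(x_q), \qquad p = 1, \ldots, m.
\end{equation*}

\medskip
4. We show that some tuple gives a Kolmogorov network. We use the category method of Hedberg~\cite{H71} and Kahane~\cite{K75}. In their setting a majority of the terms is correct at each point. Here only a small minority need be correct, and the terms of the wrong sign are controlled by algebraic independence.

Put $\eta := 1/(4m)$. For $f \in C(I^d)$ with $\|f\| = 1$, let $U_f$ be the set of tuples for which there are $g_p \in C(\R)$ with
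\begin{equation} \label{eq:Uf}
  \|g_p\| \le \eta, \qquad \Bigl\| f - \sum_{p=1}^{m} g_p(\Phi_p) \Bigr\| < 1 - \frac{\eta}{2}.
\end{equation}
This set is open in $X$. We claim that it is dense.

Let $N$ be a large integer. Call the open intervals $((i-1)/N, i/N) \subset I$ with $i \equiv a \pmod r$ the \emph{$a$-gaps}, and the components of their complement in $I$ the \emph{$a$-intervals}. A \emph{$p$-box} is a product whose $q$-th factor is an $a(p,q)$-interval. A point of $I$ lies in an $a$-gap for at most one $a$. By (\ref{eq:words}), each $\bx \in I^d$ therefore lies in a $p$-box for at least $d+1$ indices $p$. We take $N$ so large that no box meets both $A^+ := \{f \ge 1/2\}$ and $A^- := \{f \le -1/2\}$.

If $N$ is large enough, a prescribed nonempty open subset of $X$ contains a tuple of the following kind: each $\phi_a$ is constant on the $a$-intervals, with distinct rational values, and affine on the $a$-gaps. Then $\Phi_p$ has a constant value $\Phi_p(B)$ on each $p$-box $B$. Say that $p$ is \emph{mistaken} at $\bx$ if $\Phi_p(\bx) = \Phi_p(B)$ for a $p$-box $B$ that does not contain $\bx$.

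At most $d$ indices are mistaken at any point $\bx$. Indeed, a mistaken index gives a relation
\begin{equation*}
  \sum_{q=1}^{d} \lambda_{pq} \bigl( \phi_{a(p,q)}(x_q) - \beta_q \bigr) = 0,
\end{equation*}
where $\beta_q \in \mathbb{Q}$ is the value of $\phi_{a(p,q)}$ on the $q$-th factor of $B$. The numbers in parentheses belong to $\mathbb{Q}(x_1, \ldots, x_d)$, and they are not all zero because $\bx \notin B$. So one of $\lambda_{p1}, \ldots, \lambda_{pd}$ lies in the field generated by the others and $x_1, \ldots, x_d$. If $d+1$ indices were mistaken, all the $\lambda_{pq}$ would lie in a field generated over $\mathbb{Q}$ by $d + md - (d+1) < md$ numbers. This contradicts their algebraic independence.

Let $V_p^{\pm}$ be the finite set of values $\Phi_p(B)$ on the $p$-boxes that meet $A^{\pm}$. If $\bx \in A^{\pm}$, then $\Phi_p(\bx) \in V_p^{\pm}$ for at least $d+1$ indices, and $\Phi_p(\bx) \in V_p^{\mp}$ for at most $d$ indices. By compactness there is $\delta > 0$ such that, for each $\bx \in A^{\pm}$, at most $d$ indices satisfy $\operatorname{dist}(\Phi_p(\bx), V_p^{\mp}) < \delta$. Put
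\begin{equation*}
  \chi_p^{\pm}(t) := \max\bigl\{ 0, 1 - \operatorname{dist}(t, V_p^{\pm})/\delta \bigr\}, \qquad g_p := \eta (\chi_p^+ - \chi_p^-),
\end{equation*}
where the distance to the empty set is infinite. The sum $\sum_p g_p(\Phi_p)$ is at least $\eta$ on $A^+$, at most $-\eta$ on $A^-$, and at most $1/4$ in absolute value everywhere. Hence it differs from $f$ by at most $1 - \eta$, and $U_f$ is dense.

By Baire's theorem, one tuple belongs to $U_f$ for all $f$ in a countable dense subset of the unit sphere of $C(I^d)$. For this tuple and any $f \in C(I^d)$ there are $g_p$ with $\|g_p\| \le \eta \|f\|$ and $\|f - \sum_p g_p(\Phi_p)\| \le (1 - \eta/4) \|f\|$. Apply this to the successive remainders and add up the outer functions. The resulting series converge uniformly and represent $f$, which proves (b).

\medskip
5. We now prove (c). Here the $g_p$ obey no common bound, so the approximate cancellation of Step 2 is not enough. We shall construct measures that annihilate the network exactly. They come from a dimension count suggested by Kayal's method of shifted partial derivatives~\cite{K12}, which he used for sums of powers of polynomials.

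Let $Q := (0,1)^d$. Call a locally finite signed measure on $\R^d$ \emph{cylindrical} if it is invariant under the translations along some line. Let $\mathcal{O}$ be the linear space of operators from $C_c^{\infty}(Q)$ to finite signed measures that is spanned by the maps
\begin{equation*}
  \rho \mapsto (\partial^{\alpha} \rho) \, \nu, \qquad \nu \text{ cylindrical}.
\end{equation*}
In Steps 5--7 we deduce the following statement from (\ref{eq:small}).

\smallskip
$(*)$ \emph{There is a finite-dimensional subspace $\mathcal{L} \subset \mathcal{O}$, depending only on the first layer and $m$, with this property. For any coefficients $c_{pj}$ there is a nonzero $L \in \mathcal{L}$ such that $\int g(\Phi_p) \, d(L\rho) = 0$ for all $p$, all $g \in C(\R)$ and all $\rho \in C_c^{\infty}(Q)$.}
\smallskip

If all the weights are orthogonal to some $\bv \ne 0$, we can take $L\rho = (\partial_{\bv} \rho) \, d\bx$. A neuron with zero weight is constant and can be omitted. So we assume that the weights are nonzero and span $\R^d$. In particular, $k \ge d$.

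Put $n := \lfloor d/2 \rfloor$, so that $1 \le n \le d-1$ and $n(d-n) = \lfloor d^2/4 \rfloor$. Let $\mathcal{J}_i$ be the family of $i$-element sets $J \subset \{1, \ldots, k\}$ for which the vectors $\bw^j$, $j \in J$, are linearly independent. For $J \in \mathcal{J}_n$ define the measure
\begin{equation*}
  \nu_J := \prod_{j \in J} \phi_j'(\bw^j \cdot \bx) \, d\bx.
\end{equation*}
For nonsmooth $\phi_j$ this is understood as follows. Complete the forms $\bw^j \cdot \bx$, $j \in J$, to a linear coordinate system. Then take the product of the Stieltjes measures $d\phi_j$ and of Lebesgue measure in the other $d-n$ coordinates, multiplied by the constant Jacobian factor. The measure $\nu_J$ is cylindrical and depends multilinearly on the $\phi_j$, $j \in J$.

Let $H \in \mathcal{J}_{n-1}$, and let $\bu, \bv \in \R^d$ be orthogonal to all $\bw^j$ with $j \in H$. Then for $g \in C(\R)$ and $\rho \in C_c^{\infty}(Q)$,
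\begin{equation} \label{eq:identity}
  \sum_{j \colon H \cup \{j\} \in \mathcal{J}_n} c_{pj} \int g(\Phi_p) \bigl[ (\bw^j \cdot \bv) \partial_{\bu} \rho - (\bw^j \cdot \bu) \partial_{\bv} \rho \bigr] \, d\nu_{H \cup \{j\}} = 0.
\end{equation}
To see this, suppose first that the $\phi_j$ are smooth. Let $G$ be a primitive of $g$, and put $\Theta(\bx) := \prod_{j \in H} \phi_j'(\bw^j \cdot \bx)$. The indices $j$ absent from the sum have $\bw^j \cdot \bu = \bw^j \cdot \bv = 0$. So the left-hand side equals
\begin{equation*}
  \int \Theta \, \bigl( \partial_{\bv} [G(\Phi_p)] \, \partial_{\bu} \rho - \partial_{\bu} [G(\Phi_p)] \, \partial_{\bv} \rho \bigr) \, d\bx.
\end{equation*}
Since $\partial_{\bu} \Theta = \partial_{\bv} \Theta = 0$, integration by parts shows that this is zero. In the general case we mollify the $\phi_j$. By continuity, the corresponding functions $g(\Phi_p)$ converge uniformly on $I^d$. By bounded variation, the corresponding measures have locally bounded total variations and converge to $\nu_J$ against compactly supported continuous functions. Hence (\ref{eq:identity}) passes to the limit.

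\medskip
6. To count the relations (\ref{eq:identity}) we need a combinatorial estimate. It combines the decomposition of independent sets by internal activity (Crapo~\cite{C69}, Bj\"orner~\cite{B92}) with an argument of McMullen~\cite{M70}. We include the proof.

Let $v_1, \ldots, v_k$ span a vector space of dimension $\kappa$ over some field. Call a set of indices independent if the corresponding vectors are linearly independent. An element $j$ of an independent set $J$ is \emph{active} in $J$ if
\begin{equation*}
  v_j \notin \operatorname{span} \{ v_i : i < j \text{ or } i \in J \setminus \{j\} \}.
\end{equation*}
An independent set with no active elements is \emph{passive}. Let $N_i$ and $h_i$ be the numbers of independent and of passive sets of size $i$. We claim that if $\kappa = d-1$ and $k \ge d$, then
\begin{equation} \label{eq:count}
  h_n \le N_n \exp\left( -\frac{n(d-n)}{k} \right).
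\end{equation}

For the moment let $\kappa$ be arbitrary. For an independent set $R$, let $A(R)$ be the set of all $j$ such that $v_j$ is not spanned by the $v_i$ with $i < j$ or $i \in R$. Then $R \cup A(R)$ indexes a basis, and $|A(R)| = \kappa - |R|$.

Let $A \subset A(R)$, $J = R \cup A$ and $j \in J$. Suppose that $v_j$ is a linear combination of the $v_i$ with $i < j$ or $i \in J \setminus \{j\}$. No element of $A$ greater than $j$ can occur in this combination, for we could solve for the greatest one and contradict the definition of $A(R)$. It follows that all elements of $A$ are active in $J$, and that an element of $R$ is active in $J$ exactly when it is active in $R$. On the other hand, if $A$ is the set of active elements of an arbitrary independent set $J$, then $A \subset A(J \setminus A)$ by definition. Therefore every independent set is, in exactly one way, a union $R \cup A$ with $R$ passive and $A \subset A(R)$. This gives
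\begin{equation} \label{eq:fh}
  N_n = \sum_{i=0}^{n} \binom{\kappa - i}{n - i} h_i, \qquad h(t) := \sum_i h_i t^i = \sum_i N_i t^i (1-t)^{\kappa - i}.
\end{equation}
In particular, the $h_i$ do not depend on the order of the vectors.

For each $j$ with $v_j \ne 0$, let $N_i^j$, $h_i^j$ and $h^j(t)$ be the same quantities for the images of our vectors modulo $v_j$. If $v_j$ is placed first, a passive set in the quotient is also passive in the original space. Hence $h_i^j \le h_i$. Moreover $\sum_j N_i^j = (i+1) N_{i+1}$, so (\ref{eq:fh}) yields
\begin{equation*}
  \sum_j h^j(t) = \sum_i i N_i t^{i-1} (1-t)^{\kappa - i} = (1-t) h'(t) + \kappa h(t).
\end{equation*}
Comparing coefficients, we obtain $(i+1) h_{i+1} + (\kappa - i) h_i \le k h_i$. For $\kappa = d-1$ this says that $h_i / \binom{k-d+i}{i}$ is nonincreasing in $i$. Thus
\begin{equation*}
  N_n \ge \frac{h_n}{\binom{k-d+n}{n}} \sum_{i=0}^{n} \binom{d-1-i}{n-i} \binom{k-d+i}{i} = h_n \frac{\binom{k}{n}}{\binom{k-d+n}{n}},
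\end{equation*}
because the sum is the coefficient of $t^n$ in $(1-t)^{-(d-n)} (1-t)^{-(k-d+1)}$. Since
\begin{equation*}
  \binom{k-d+n}{n} \Big/ \binom{k}{n} = \prod_{i=0}^{n-1} \left( 1 - \frac{d-n}{k-i} \right) \le \exp\left( -\frac{n(d-n)}{k} \right),
\end{equation*}
the estimate (\ref{eq:count}) follows.

\medskip
7. We now prove $(*)$. Some $c_{pj}$ may vanish, and the measures $\nu_J$ may be linearly dependent. We remove both difficulties by a perturbation. Since the weights are nonzero, there are nonzero real numbers $\omega_j$ for which the vectors $\sum_{j \in J} \omega_j \bw^j$, $J \in \mathcal{J}_n$, are distinct. For real $\tau$, replace $\phi_j(t)$ by $\phi_j(t) + \tau e^{\omega_j t}$ and $c_{pj}$ by $c_{pj} + \tau$. Denote the resulting functions and measures by $\Phi_p^{\tau}$ and $\nu_J^{\tau}$. Each $\nu_J^{\tau}$ is a polynomial of degree $n$ in $\tau$. Its coefficients are cylindrical measures that do not depend on the $c_{pj}$.

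Let $\K := \R(\tau, \xi_1, \ldots, \xi_d)$ be the field of rational functions, and write $\xi = (\xi_1, \ldots, \xi_d)$. Let $E$ be the $\K$-vector space with a basis $e_J$, $J \in \mathcal{J}_n$. Let $E_p \subset E$ be spanned by the vectors
\begin{equation} \label{eq:relation}
  \sum_{j \colon H \cup \{j\} \in \mathcal{J}_n} (c_{pj} + \tau) \bigl[ (\bw^j \cdot \bv)(\xi \cdot \bu) - (\bw^j \cdot \bu)(\xi \cdot \bv) \bigr] e_{H \cup \{j\}},
\end{equation}
where $H$, $\bu$, $\bv$ are as in (\ref{eq:identity}).

We apply Step 6 to the images of the weights in $\K^d / \K\xi$, a space of dimension $d-1$. No nonzero real vector is orthogonal to $\xi$, so the independent sets of size $n$ are precisely the members of $\mathcal{J}_n$. Thus $\dim E = N_n$.

Suppose that $j$ is active in $J \in \mathcal{J}_n$, and put $H := J \setminus \{j\}$. Then there is $\bv \in \K^d$ with $\bw^j \cdot \bv \ne 0$ that is orthogonal to $\xi$ and to all $\bw^i$ with $i < j$ or $i \in H$. This $\bv$ is a $\K$-linear combination of real vectors orthogonal to the $\bw^i$, $i \in H$. Let $\bu$ be a nonzero real vector of that kind. By linearity in $\bv$, the vector (\ref{eq:relation}) belongs to $E_p$. Dividing it by $\xi \cdot \bu \ne 0$, we get
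\begin{equation*}
  \sum_{i \ge j \colon H \cup \{i\} \in \mathcal{J}_n} (c_{pi} + \tau) (\bw^i \cdot \bv) \, e_{H \cup \{i\}} \in E_p.
\end{equation*}
The coefficient of $e_J$ here is nonzero. So, modulo $E_p$, the vector $e_J$ is a combination of basis vectors whose index sets have a greater sum of elements. Repeating this, we see that the passive sets span $E/E_p$. By (\ref{eq:count}) and (\ref{eq:small}),
\begin{equation*}
  \sum_{p=1}^{m} \operatorname{codim} E_p \le m h_n < N_n, \qquad \text{and hence} \qquad E_1 \cap \ldots \cap E_m \ne \{0\}.
\end{equation*}

Choose a basis of each $E_p$ among the vectors (\ref{eq:relation}) with real $\bu$, $\bv$. The condition that linear combinations of these $m$ bases coincide is a homogeneous linear system in at most $m N_n$ unknowns. Its coefficients are polynomials of degree at most $2$, and it has a nonzero solution. By Cramer's rule it has a nonzero polynomial solution of degree at most $2m N_n$. We thus obtain a nonzero vector $\sum_J P_J(\tau, \xi) e_J$, with real polynomials $P_J$ of degree at most $2m N_n + 2$, which for every $p$ is a combination of the vectors (\ref{eq:relation}) with polynomial coefficients.

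Substitute $\partial = (\partial_1, \ldots, \partial_d)$ for $\xi$ and define
\begin{equation*}
  L_{\tau} \rho := \sum_{J \in \mathcal{J}_n} \bigl( P_J(\tau, \partial) \rho \bigr) \nu_J^{\tau}.
\end{equation*}
Multiplying (\ref{eq:relation}) by a polynomial $P(\tau, \xi)$ corresponds to replacing $\rho$ by $P(\tau, \partial) \rho$ in the identity (\ref{eq:identity}) for the perturbed network. Therefore, for all real $\tau$ and all $p$, $g$, $\rho$,
\begin{equation} \label{eq:tau}
  \int g(\Phi_p^{\tau}) \, d(L_{\tau} \rho) = 0.
\end{equation}

Let $\mathcal{L}$ be spanned by the maps $\rho \mapsto (\partial^{\alpha} \rho) \nu$, where $|\alpha| \le 2m N_n + 2$ and $\nu$ is a coefficient of one of the polynomials $\nu_J^{\tau}$. Then $L_{\tau} = \sum_i \tau^i L^{(i)}$, a finite sum with $L^{(i)} \in \mathcal{L}$. Let $i_0$ be the greatest degree in $\tau$ of the $P_J$, and let $\widetilde{P}_J(\xi)$ be the coefficient of $\tau^{i_0}$ in $P_J$. Then
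\begin{equation*}
  L^{(i_0 + n)} \rho = \sum_{J \in \mathcal{J}_n} \bigl( \widetilde{P}_J(\partial) \rho \bigr) \Bigl( \prod_{j \in J} \omega_j \Bigr) \exp\Bigl( \sum_{j \in J} \omega_j \bw^j \cdot \bx \Bigr) d\bx.
\end{equation*}
This operator is nonzero, since distinct exponentials are linearly independent on $Q$. Let $L = L^{(i)}$ be the nonzero coefficient with the least $i$. Divide (\ref{eq:tau}) by $\tau^i$ and let $\tau \to 0$. Then $g(\Phi_p^{\tau}) \to g(\Phi_p)$ uniformly on $I^d$, and $\tau^{-i} L_{\tau} \rho \to L\rho$ in total variation. This proves $(*)$.

\medskip
8. Next we show that no nonzero operator of $\mathcal{O}$ annihilates $f_*$. Suppose that $L \in \mathcal{O}$ and
\begin{equation} \label{eq:kills}
  \int f_* \, d(L\rho) = 0 \qquad \text{for all } \rho \in C_c^{\infty}(Q).
\end{equation}
By linearity we may use complex-valued $\rho$. Write $L$ as a finite sum of terms $(\partial^{\alpha} \rho) \nu$ with $|\alpha| \le D$, each $\nu$ being invariant along a unit vector $\bv_{\nu}$. By the Leibniz rule,
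\begin{equation*}
  \pi_{\rho}(\xi) := \int e^{\ii \xi \cdot \bx} \, d\bigl( L(\rho e^{-\ii \xi \cdot \bx}) \bigr)
\end{equation*}
is a polynomial in $\xi \in \R^d$. We claim that it is identically zero.

It is enough to consider $\rho$ that satisfy $|\partial^{\alpha} \rho| \le C^{|\alpha|+1} (|\alpha|!)^2$ for some $C$ and all $\alpha$. Indeed, there are compactly supported mollifiers with such bounds (see \cite[Section 1.3]{H83}), so these functions are dense in $C_c^{\infty}(Q)$. For such $\rho$ and $|\alpha| \le D$, integrating by parts $N$ times along $\bv_{\nu}$ gives
\begin{equation*}
  \left| \int e^{-\ii \zeta \cdot \bx} \, \partial^{\alpha} \rho \, d\nu \right| \le C_1^{N+1} N^{2N} |\zeta \cdot \bv_{\nu}|^{-N}.
\end{equation*}
With $N = \lceil |\zeta \cdot \bv_{\nu}|^{1/3} \rceil$, this is at most $\exp(-|\zeta \cdot \bv_{\nu}|^{1/3})$ once $|\zeta \cdot \bv_{\nu}|$ is large.

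Assume that $\pi_{\rho} \not\equiv 0$. Choose a unit vector $\bu$ that is orthogonal to none of the $\bv_{\nu}$ and at which the leading homogeneous part of $\pi_{\rho}$ does not vanish. Let $l \to \infty$ along a subsequence with $\bu^l \to \bu$. Then $\pi_{\rho}(\xi^l)$ does not tend to zero.

Now apply (\ref{eq:kills}) to the test function $\rho e^{-\ii \xi^l \cdot \bx}$, and write each cosine in (\ref{eq:fstar}) as half the sum of two exponentials. The exponential $e^{\ii \xi^l \cdot \bx}$ contributes $a_l \pi_{\rho}(\xi^l)/2$. The other exponentials in the first $l$ terms lead to the frequencies $\zeta = 2\xi^l$ and $\zeta = \xi^l \pm \xi^{l'}$, $l' < l$. For large $l$ all of these satisfy $|\zeta \cdot \bv_{\nu}| \ge c \, l!$ with a fixed $c > 0$. We estimate the terms with $l' > l$ by absolute values. This gives
\begin{equation*}
  a_l |\pi_{\rho}(\xi^l)| \le C_2 (l!)^D \Bigl( \exp\bigl( -(c \, l!)^{1/3} \bigr) + \sum_{l' > l} a_{l'} \Bigr) = o(a_l),
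\end{equation*}
a contradiction. Hence $\pi_{\rho} \equiv 0$ for every test function $\rho$. Replacing $\rho$ by $\rho e^{\ii \xi \cdot \bx}$, we find that the Fourier transform of $L\rho$ vanishes. Thus $L = 0$.

Since $\mathcal{L}$ is finite-dimensional, it follows that there are finitely many real test functions $\rho_i$ for which
\begin{equation*}
  \|L\|_* := \max_i \left| \int f_* \, d(L\rho_i) \right|
\end{equation*}
is a norm on $\mathcal{L}$. For the same reason there is $C_3$ such that the total variation of each $L\rho_i$ is at most $C_3 \|L\|_*$ for all $L \in \mathcal{L}$.

Let $F$ be any function as in (c), and take $L$ from $(*)$. The image of the measure $L\rho_i$ under each $\Phi_p$ is zero, so $L\rho_i$ annihilates $g_p(\Phi_p)$ for locally bounded Borel $g_p$ as well. Consequently
\begin{equation*}
  0 < \|L\|_* = \max_i \left| \int (f_* - F) \, d(L\rho_i) \right| \le C_3 \|L\|_* \sup_{I^d} |f_* - F|.
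\end{equation*}
This proves (c) with $\varepsilon_0 = 1/C_3$.

\medskip
9. Finally, let $d$ be large. Apply (b) with $r = \lceil d/t \rceil + 1$, where $t = \ln d - 3 \ln \ln d$. Since $(1 - 1/r)^{-d} \le e^{d/(r-1)} \le e^t$, we get
\begin{equation*}
  k = (1 + o(1)) \frac{d^2}{\ln d}, \qquad m = O\left( \frac{d^2}{\ln^2 d} \right).
\end{equation*}
This gives both upper bounds. For the lower bounds we may assume that $m \le d^2$. Then (a) with $s = \lceil d/\ln d \rceil$ yields
\begin{equation*}
  k > \frac{d(d-s)}{\ln(d \ln d)} = (1 - o(1)) \frac{d^2}{\ln d},
\end{equation*}
and (c) yields $k \ge \lfloor d^2/4 \rfloor / (2 \ln d)$ for every admissible network that represents $f_*$. The theorem is proved.
\end{proof}

\begin{remark}
Parts (a) and (b) also determine the trade-off between the two layers. Suppose that $\ln(m/d)/\ln \ln d \to \infty$ and $\ln m = o(d)$. Repeating Step 9 with $t = \ln(m/d) - \ln(10 \ln d)$ shows that the smallest first layer of an admissible Kolmogorov network with coordinate weights has
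\begin{equation*}
  k = (1 + o(1)) \frac{d^2}{\ln(m/d)}
\end{equation*}
neurons. If $m \le Cd$, then (a) with $s = \lceil d/2 \rceil$ gives $k > d \lfloor d/2 \rfloor / \ln(2C)$. So for $2d+1$ outer terms, Kolmogorov's $d(2d+1)$ monotone inner functions are optimal up to a constant factor. If instead $k \le Cd$, then by (c) the second layer must be exponentially large in $d$, whatever the weights.
\end{remark}

\begin{remark}
Part (c) also covers direct connections from the inputs to the second layer, since they amount to $d$ additional linear neurons. If the $\phi_j$ are locally Lipschitz, the measures used to define $\mathcal{L}$ have bounded densities on $Q$. In that case the last estimate of Step 8, and hence (c), holds with the $L^1(I^d)$ norm in place of the uniform norm.
\end{remark}

\begin{remark} \label{rem:scope}
The networks of \cite{MP99, I14, GI18} are obtained by approximating each univariate function in an exact superposition with monotone inner functions. Theorem~\ref{thm:main} shows that this method cannot produce $o(d^2/\ln d)$ distinct neurons, even if the weights and the superposition are chosen anew for each smooth target. The theorem does not treat continuous inner functions of unbounded variation. Nor does it exclude a smaller approximating network of a different kind, whose first layer changes with the accuracy, because the number $\varepsilon_0$ in (c) depends on the first layer. We do not know whether the order $d^2/\ln d$ is necessary in these two settings.
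\end{remark}

\end{document}
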